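# An Exact Power Threshold between Convergence and Divergence for Over-the-Air FL with Top-$k$ Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the over-the-air federated learning protocol *AirFL-Clip-Comp*, each device passes its update through a Top-$k$ sparsifier with error memory, and then clips the result to meet a peak power constraint $P$. The existing convergence bound has an error floor at every power. We find the power at which this floor can be removed. We assume at least two devices, a model dimension $d=nk$ with integers $n,k\ge2$, $Q$ local steps, stochastic gradients bounded by $G$, small learning rates decaying as $1/t$, and a conditionally unbiased receiver with bounded error variance.

First, we show that the worst-case amplification $c_n$ of Top-$k$ with memory is the value of an explicit convex program, and that $c_n^2/n$ lies asymptotically between $6$ and $6.12$. Second, we show that if $P\ge c_n^2Q^2G^2$, there is no floor on smooth non-convex objectives that are bounded below. For every smaller $P$, we construct a convex regression problem whose samples all share a minimizer, and an initial model from which the loss tends to infinity with probability arbitrarily close to one. The same failure occurs for every positive, locally Lipschitz gain that depends only on the norm of the current message, unless the gain is constant up to $c_nQG$. Without sparsification, no peak-limited rule of this kind diverges on such problems.

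## I. Introduction

Over-the-air federated learning (AirFL) lets a multiple access channel add up the updates of many devices. Limited bandwidth is commonly handled by Top-$k$ sparsification with error memory, followed by a linear projection [2]. Limited peak power can be handled by norm clipping [3]. Wen, Xing and Simeone [1] combined the two in AirFL-Clip-Comp and bounded its average squared gradient norm. The constant term of their bound exceeds $G^2$ for every $P$, so the bound does not say at which powers the protocol converges.

Each ingredient has been studied separately. Distributed Top-$k$ can diverge without memory [6], and memory restores convergence [4], [5]. These convergence analyses use the contraction property of Top-$k$, from which [1] bounds the power of a message by $O((d/k)^2Q^2G^2)$. The tight analysis of error feedback in [7] also concerns contractive compressors as a class.

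Clipping introduces a bias [8], whose order was determined in [9]. For convex generalized linear models, per-sample clipping replaces the loss by another convex loss [10]. A different feedback scheme, Clip21, removes the bias for exact gradients [11], but can fail for stochastic ones [12]. Closest in spirit to our converse is [13], which shows that non-affine aggregation does not preserve the monotonicity of convex gradients. To our knowledge, no earlier work gives the exact peak of Top-$k$ with memory or an exact power threshold for AirFL-Clip-Comp.

We make two contributions, for $d=nk$ and under the assumptions of Sec. IV.

- First, we characterize the largest message that Top-$k$ with memory can emit on inputs of norm at most one. Its norm $c_n$ depends only on $n$ and can be computed offline. At power $c_n^2Q^2G^2$, about $6(d/k)Q^2G^2$ for large $d/k$, the floor in [1] disappears.
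- Second, for $n,k\ge2$ and at least two devices, we show that this power cannot be reduced at all. Below it, the loss can diverge from a suitable initial model, even for convex regression with noiseless labels. Replacing clipping by another norm-dependent gain does not help, unless that gain is constant over the whole range of messages.

Top-$k$ with memory resembles the greedy strategy in cup games [14], [15], in which an adversary fills cups and a player empties the fullest. There the adversary has an $\ell_1$ budget, whereas ours is Euclidean. The last phase of our lower bound on $c_n$, and the first phase of our upper bound, adapt the classical averaging argument for those games.

Sec. II gives the system model, and Sec. III the protocol. Sec. IV states the results, Sec. V gives examples, and Sec. VI concludes.

## II. System Model

### A. Learning Protocol

There are $R$ devices, which minimize $f=\frac1R\sum_{i=1}^R f_i$ over $\theta\in\mathbb R^d$. Here $f_i$ is the average loss on the finite dataset of device $i$. In round $t\ge0$, each device sets $\theta_i^{(t,0)}=\theta^{(t)}$ and takes $Q$ steps

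$$\theta_i^{(t,q+1)}=\theta_i^{(t,q)}-\eta_t\hat\nabla f_i(\theta_i^{(t,q)}),\qquad \eta_t=\frac{\xi}{a+t},$$

with $\xi>0$, $a\ge1$, and a fresh mini-batch at each step. Its model difference is $\Delta_i^{(t)}=\theta_i^{(t,0)}-\theta_i^{(t,Q)}$. We write $P_T=\sum_{t<T}\eta_t$, which grows as $\xi\ln T$.

### B. Communication Model

Device $i$ forms a signal $\tilde x_i^{(t)}\in\mathbb R^d$ with $\|\tilde x_i^{(t)}\|^2\le P$. The server receives

$$A^{(t)}\tilde x^{(t)}+n^{(t)},\qquad \tilde x^{(t)}=\sum_{i=1}^R\tilde x_i^{(t)}.$$

The $M\times d$ matrix $A^{(t)}$ has spectral norm at most one, and $n^{(t)}$ is Gaussian noise. Both are generated independently of the learning process. From $A^{(t)}$ and the received vector, the server forms an estimate $\hat x^{(t)}$ of $\tilde x^{(t)}$ and broadcasts

$$\theta^{(t+1)}=\theta^{(t)}-\frac{\eta_t}{R}\hat x^{(t)}.$$

## III. AirFL with Compression and Power Control

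### A. Sparsification with Memory

The operator $\mathrm{Top}_k$ keeps $k$ entries of largest magnitude, with ties broken arbitrarily. Given inputs $u_t$ and an initially zero memory, the sparsifier emits the *messages* $g_t$ defined by

$$g_t=\mathrm{Top}_k(m_t+u_t),\qquad m_{t+1}=m_t+u_t-g_t. \tag{1}$$

Device $i$ runs (1) on the inputs $\Delta_i^{(t)}$. We denote its messages and memories by $g_i^{(t)}$ and $m_i^{(t)}$.

### B. Power Control

A *gain* is a locally Lipschitz function $\alpha:(0,\infty)\to(0,\infty)$ with $r\alpha(r)\le\sqrt P$. The device sets

$$\tilde x_i^{(t)}=\alpha\!\left(\frac{\|g_i^{(t)}\|}{\eta_t}\right)\frac{g_i^{(t)}}{\eta_t},$$

and sends zero if its message is zero. AirFL-Clip-Comp [1] is the case $\alpha(r)=\min\{1,\sqrt P/r\}$. Scaling every message to full power is the case $\alpha(r)=\sqrt P/r$.

## IV. Main Results

### A. Convergence Analysis

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f$ is finite.

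**Assumption 2 (Bounded Gradients).** The mini-batch gradients are unbiased and have norm at most $G$.

**Assumption 3 (Estimation Error).** For any signals meeting the power constraint, the error $n_e^{(t)}=\hat x^{(t)}-\tilde x^{(t)}$ has zero mean and second moment at most a constant $dv$, conditionally on earlier rounds and on the mini-batches and signals of round $t$.

The variance and heterogeneity bounds assumed in [1] follow from Assumption 2. Assumption 3 is a conditional version of the estimation assumption in [1]. For any $1\le M\le d$, it holds if $A^{(t)}$ consists of $M$ fresh, uniformly chosen rows of an orthogonal matrix and the server multiplies the received vector by $(d/M)(A^{(t)})^{\mathsf T}$.

Let $\mathcal C=\{y\in\mathbb R^n:y(1)\ge\dots\ge y(n)\ge0\}$, and let $Sy=(y(2),\dots,y(n),0)$. Call a sequence $y_0,\dots,y_T$ *admissible* if

$$y_0=0,\qquad y_t\in\mathcal C,\qquad \|y_t-Sy_{t-1}\|\le1\quad(1\le t\le T). \tag{2}$$

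Define $c_n$ as the supremum of $y_T(1)$ over all $T$ and all admissible sequences. For fixed $T$, this is a second-order cone program.

**Theorem 4.1 (Peak Message).** *Let $d=nk$. The supremum of $\|g_t\|$ in (1), over all times and all inputs of norm at most one, equals $c_n$. The program with horizon $T$ has value at least $c_n/(1+n/T)$. For every integer $1\le\ell\le n$,*

$$\sqrt{2\ell-1}+\sum_{j=1}^{n-\ell}\frac1{\sqrt j}\;\le\;c_n\;\le\;\sum_{j=1}^{\ell-1}\frac1{\sqrt j}+\sum_{q=0}^{n-\ell-1}\nu_q+\ell\nu_{n-\ell}, \tag{3}$$

*where $\rho=1-1/\ell$ and $\nu_q=\sqrt{(1+\rho^{2q+1})/(2\ell-1)}$. In particular, $c_1=1$, $c_2=2$, and*

$$6\le\liminf_{n\to\infty}\frac{c_n^2}{n}\le\limsup_{n\to\infty}\frac{c_n^2}{n}<6.12. \tag{4}$$

*Proof:* See Appendix A.

**Theorem 4.2 (Convergence).** *Let $d=nk$, let Assumptions 1–3 hold, and let the gain be constant on $(0,c_nQG)$. Then there is a constant $K$, independent of $T$, such that*

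$$\frac1{P_T}\sum_{t=0}^{T-1}\eta_t\,\mathbb E\|\nabla f(\theta^{(t)})\|^2\le\frac K{P_T}. \tag{5}$$

*Moreover, $f(\theta^{(t)})$ has a finite limit almost surely. If $f$ is convex and has a minimizer, this limit is $f^*$.*

*Proof:* See Appendix B.

### B. Converse

**Theorem 4.3 (Divergence).** *Let $d=nk$ with $n,k\ge2$, let $R\ge2$, and fix $L,G,Q$ and a receiver satisfying Assumption 3. Suppose that the gain is not constant on $(0,c_nQG)$. Then there is a linear regression problem with the Huber loss and mini-batches of size one that has the following properties.*

1. *Assumptions 1 and 2 hold. Every sample loss is convex, $L$-smooth, and minimized at the origin.*
2. *For every $\xi>0$, every sufficiently large $a$, and every $\varepsilon\in(0,1)$, there is an initial model such that, with probability at least $1-\varepsilon$, the loss $f(\theta^{(t)})$ tends to infinity and $\nabla f(\theta^{(t)})$ equals a fixed nonzero vector for all $t$.*

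*Proof:* See Appendix C.

On this instance, the left side of (5) stays bounded away from zero. The clipping gain is constant on $(0,c_nQG)$ exactly when $\sqrt P\ge c_nQG$, which gives the threshold.

**Corollary 4.1.** *Let $d=nk$ with $n,k,R\ge2$, and let Assumption 3 hold. AirFL-Clip-Comp satisfies a bound of the form (5) for all problems obeying Assumptions 1–2, all initial models and all sufficiently large $a$, if and only if*

$$P\ge c_n^2Q^2G^2 .$$

More generally, a gain that avoids divergence must equal a constant $\alpha_0\le\sqrt P/(c_nQG)$ on $(0,c_nQG)$. Thus no nonlinear gain can avoid the power back-off dictated by the largest possible message. Without sparsification, the problems of Theorem 4.3 need no such back-off to remain stable.

**Proposition 4.1.** *Let $k=d$, $\eta_0\le2/L$, and let Assumption 3 hold. If all sample losses are convex and $L$-smooth with a common minimizer $\theta^*$, then the iterates are almost surely bounded for every gain.*

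*Proof:* A local step does not increase the distance to $\theta^*$, so $\langle\theta^{(t)}-\theta^*,\Delta_i^{(t)}\rangle\ge0$. Each signal is a nonnegative multiple of $\Delta_i^{(t)}$ with norm at most $\sqrt P$. The conditional mean of $\|\theta^{(t+1)}-\theta^*\|^2$ is therefore at most $\|\theta^{(t)}-\theta^*\|^2+O(\eta_t^2)$. Supermartingale convergence gives the claim. ∎

With memory, different coordinates of one gradient leave the device in different rounds and receive different gains. A scalar gain then acts on that gradient as a diagonal matrix, and can turn it away from the common minimizer.

## V. Examples and Discussions

*A small divergent instance.* The mechanism already appears with exact gradients. Take $d=2$, $k=Q=1$, $R=3$, and clipping at $\sqrt P=50$. Let $f_i(\theta)=H(\langle z_i,\theta\rangle)$, where $H$ is a Huber function with maximal slope one, and

$$z_1=(54,30),\qquad z_2=z_3=(-14,-10).$$

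The origin minimizes every $f_i$ and is the only minimizer of $f$.

Where all $\langle z_i,\theta\rangle$ are large, the gradients equal $z_i$, and every device alternates between its two coordinates. Device 1 is always clipped and has mean signal $(25,25)$. The other two are never clipped and have mean signal $(-14,-10)$. The model therefore drifts along $(3,-5)$, whose inner products with $z_1$ and $z_2$ are $12$ and $8$. By Step 4 of Appendix C, all three losses tend to infinity, with probability close to one, from a starting point far along this direction.

*Size of the threshold.* At the sparsity $k/d=0.1$ used in [1], taking $\ell=4$ in (3) gives

$$39.5\le c_{10}^2\le40.6.$$

The corresponding factor $8C/\lambda^2+2$ in the message bound of [1] is at least $3170$, about $19$ dB higher.

*Peak versus average power.* An admissible sequence satisfies $y_t(1)=\sum_{j=1}^n(y_{t-j+1}-Sy_{t-j})(j)$, with $y_t=0$ for $t\le0$. By Cauchy–Schwarz and Lemma A.1, the time average of $\|g_t\|^2$ is at most $n$ for inputs of norm at most one. For large $n$, the peak power that must be provided is thus about six times this bound on the average power.

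*Scope.* If $k$ does not divide $d$, Theorem 4.2 holds with $n=\lceil d/k\rceil$, by padding with zeros. Theorem 4.3 holds with $n=\lfloor d/k\rfloor\ge2$, by leaving coordinates unused. In that case we only bracket the threshold. The converse is a worst-case statement: near the threshold, the construction relies on rare sequences of mini-batches, and its drift may be very small.

## VI. Conclusions

For $d=nk$ with $n,k,R\ge2$, and under Assumptions 1–3, the error floor of AirFL-Clip-Comp can be removed exactly when $P\ge c_n^2Q^2G^2$. Below this power, the protocol can diverge on convex problems on which clipping alone and Top-$k$ with memory alone are both stable. We have not determined the limit of $c_n^2/n$, the threshold for $k=1$, or the threshold for exact gradients. Gains that depend on past messages and biased receivers also lie outside our analysis.

## Appendix A: Proof of Theorem 4.1

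In this appendix, the inputs of (1) are indexed from $t=1$, and all earlier quantities are zero.

**Lemma A.1 (Sorting).** *For arbitrary inputs to (1), there are $y_t\in\mathcal C$ with $y_0=0$, $\|g_t\|=y_t(1)$ and $\|y_t-Sy_{t-1}\|\le\|u_t\|$. Moreover,*

$$\|m_{t+1}\|\le\|y_t\|\le\sum_{j=0}^{n-1}\|u_{t-j}\|. \tag{6}$$

*Proof:* Given $x\in\mathbb R^d$, sort its absolute entries in decreasing order and cut them into $n$ consecutive groups of size $k$. Let $Y(x)\in\mathcal C$ list the Euclidean norms of the groups.

Taking absolute values and taking group norms are $1$-Lipschitz operations. So is sorting, by the rearrangement inequality. Hence $Y$ is $1$-Lipschitz. It also satisfies

$$\|Y(x)\|=\|x\|,\qquad Y(x)(1)=\|\mathrm{Top}_kx\|,\qquad Y(x-\mathrm{Top}_kx)=SY(x).$$

Set $y_t=Y(m_t+u_t)$. Since $Y(m_t)=Sy_{t-1}$, the first claims follow. Unrolling the recursion and using $S^n=0$ and $\|S\|\le1$ gives (6). ∎

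**Lemma A.2 (Realization).** *For every $c<c_n$, there are $T\ge2$ inputs in $(0,\infty)^n$, each of norm less than one, on which the Top-$1$ recursion in $\mathbb R^n$ meets no ties and ends with a message of norm greater than $c$.*

*Proof:* Take an admissible sequence with $T\ge2$ and $y_T(1)>c$. Define $y_0'=0$ and $y_t'=\max\{y_t,Sy'_{t-1}\}$ entrywise. Then $y_t'\in\mathcal C$, $y_t'\ge y_t$, and

$$0\le y_t'-Sy'_{t-1}\le(y_t-Sy_{t-1})_+ .$$

So $y'$ is admissible, and its increments $y_t'-Sy'_{t-1}$ are nonnegative.

For small $\gamma>0$, the sequence equal to $\gamma(n,n-1,\dots,1)$ for $t\ge1$ is admissible, with positive increments of norm less than one. Take its convex combination with $y'$, giving it a small positive weight. The result has strictly decreasing entries, positive increments of norm less than one, and a final first entry above $c$.

As the $t$-th input, use its $t$-th increment, rotated cyclically to the right by $t-1$ places. By induction, $m_t+u_t$ is the same rotation of the $t$-th term of the sequence, which proves the lemma. ∎

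Lemma A.1 bounds every message by $c_n$. Replacing each coordinate in Lemma A.2 by $k$ copies, scaled by $k^{-1/2}$, shows that this bound is the supremum.

*Finite horizon.* Every admissible sequence has $\|y_t\|\le n$. Take its last $T$ terms, prepending zeros if needed, and multiply the $i$-th by $i/T$. The new increments have norm at most $1+n/T$. Dividing by this number gives an admissible sequence of horizon $T$.

*Lower bound in (3).* Put $h=\sqrt{2\ell-1}$ and $\bar y(j)=h(1-\rho^{\,n-j+1})$. Then $\bar y\in\mathcal C$, and summing geometric series gives

$$\|\bar y-S\bar y\|^2\le h^2\frac{1-\rho}{1+\rho}=1,\qquad \|h\mathbf 1-\bar y\|^2\le\frac{h^2\rho^2}{1-\rho^2}=(\ell-1)^2 .$$

Starting from $\bar y$, pass through the vectors

$$S^i\Big(\bar y+\frac{i}{\ell-1}(h\mathbf 1-\bar y)\Big),\qquad i=1,\dots,\ell-1.$$

They lie in $\mathcal C$, and the increments have norm at most one. At the end, the first $n-\ell+1$ entries equal $h$ and the others vanish. For $\ell=1$, this is already true of $\bar y$.

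Next, for $j=n-\ell,\dots,1$, apply $S$ and add $j^{-1/2}$ to each of the $j$ remaining positive entries. These increments have norm one, and the final first entry is the left side of (3).

It remains to start from zero. Fix $\chi<1$, and let $\chi_t$ rise from $0$ to $\chi$ in steps of at most $(1-\chi)/\|\bar y\|$. The sequence $\chi_t\bar y$ is admissible, because its increments are $\chi_{t-1}(\bar y-S\bar y)+(\chi_t-\chi_{t-1})\bar y$. Continue with $\chi$ times the sequence above, and let $\chi\to1$.

*Upper bound in (3).* Fix an admissible sequence. For $0\le i\le s$, put

$$h_s(i)=y_{T-s}(s-i+1),$$

reading entries beyond $n$ as zero. This quantity is nondecreasing in $i$. By (2), the difference $h_s-h_{s+1}$ on $\{0,\dots,s\}$ has norm at most one and vanishes for $i\le s-n$.

Define probability vectors $w_s$ on $\{0,\dots,s\}$ as follows. For $s\le\ell-1$, let $w_s$ be uniform. For $s=\ell-1+q$ with $q\ge0$, let

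$$w_s(i)=\rho^{\min\{i,q\}}/\ell,$$

with $0^0=1$. We have $w_{s+1}(i)\le w_s(i)$ for all $i\le s$. So passing from $w_s$ to $w_{s+1}$ only moves mass to $i=s+1$, where $h_{s+1}$ is largest.

Let $\omega_s$ be the norm of $w_s$ restricted to $i>s-n$. Then

$$\langle w_s,h_s\rangle\le\omega_s+\langle w_s,h_{s+1}\rangle\le\omega_s+\langle w_{s+1},h_{s+1}\rangle .$$

Since $h_T=0$, we obtain $y_T(1)\le\sum_{s\ge0}\omega_s$. The terms fall into three ranges.

- For $s\le\ell-2$, we have $\omega_s=(s+1)^{-1/2}$.
- For $s=\ell-1+q\le n-1$, we have $\omega_s^2=\dfrac{1-\rho^{2q}}{2\ell-1}+\dfrac{\rho^{2q}}{\ell}=\nu_q^2$.
- For $s\ge n-1$, the identity $w_{s+1}(i+1)=\rho w_s(i)$ gives $\omega_{s+1}=\rho\omega_s$. Hence $\sum_{s\ge n-1}\omega_s=\ell\nu_{n-\ell}$.

This proves (3). The choice $\ell=1$ gives $c_1$ and $c_2$.

*Asymptotics.* Take $\ell=\lceil n/3\rceil$. The left side of (3) is $\sqrt{6n}+O(1)$. The right side, divided by $\sqrt\ell$, converges by Riemann summation to

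$$2+\frac1{\sqrt2}\left(\int_0^2\sqrt{1+e^{-2x}}\,dx+\sqrt{1+e^{-4}}\right)=3+\frac{\operatorname{arsinh}(e^2)-\operatorname{arsinh}(1)}{\sqrt2}<4.2844 .$$

Since $4.2844^2/3<6.12$, (4) follows. ∎

## Appendix B: Proof of Theorem 4.2

All implied constants below are deterministic and independent of $t$. We have $\|\Delta_i^{(t)}\|\le QG\eta_t$, so (6) gives $\|m_i^{(t)}\|=O(\eta_t)$.

We first account for the decaying learning rate. The vectors $\eta_s^{-2}g_i^{(s)}$ are the messages of a run of (1) with inputs

$$\eta_s^{-2}\Delta_i^{(s)}+(\eta_s^{-2}-\eta_{s-1}^{-2})\,m_i^{(s)},$$

where the second term is absent for $s=0$. For $s\le t$, these inputs have norm at most $QG/\eta_t+O(1)$. Theorem 4.1 and homogeneity give

$$\|g_i^{(t)}\|/\eta_t\le c_nQG+O(\eta_t).$$

Let $\alpha_0$ be the constant value of the gain. Since $\alpha$ is locally Lipschitz, it follows that $\eta_t\tilde x_i^{(t)}=\alpha_0g_i^{(t)}+O(\eta_t^2)$.

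As in [4], introduce the corrected iterate $\tilde\theta^{(t)}=\theta^{(t)}-\frac{\alpha_0}R\sum_im_i^{(t)}$. It satisfies

$$\tilde\theta^{(t+1)}-\tilde\theta^{(t)}=-\frac{\alpha_0}R\sum_i\Delta_i^{(t)}-\frac{\eta_t}Rn_e^{(t)}+O(\eta_t^2).$$

All local iterates of round $t$ are within $O(\eta_t)$ of $\tilde\theta^{(t)}$. Given the past, this increment therefore has mean $-\alpha_0Q\eta_t\nabla f(\tilde\theta^{(t)})+O(\eta_t^2)$ and second moment $O(\eta_t^2)$. Write $\mathbb E_t$ for this conditional expectation. Smoothness and $\|\nabla f\|\le G$ yield

$$\mathbb E_tf(\tilde\theta^{(t+1)})\le f(\tilde\theta^{(t)})-\alpha_0Q\eta_t\|\nabla f(\theta^{(t)})\|^2+O(\eta_t^2).$$

Summing proves (5). Supermartingale convergence shows that $f(\tilde\theta^{(t)})$, and hence $f(\theta^{(t)})$, has a finite limit almost surely.

If $f$ is convex with minimizer $\theta^*$, then $D_t=\mathbb E\|\tilde\theta^{(t)}-\theta^*\|^2$ satisfies

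$$D_{t+1}\le(1+O(\eta_t^2))D_t-2\alpha_0Q\eta_t\,\mathbb E[f(\tilde\theta^{(t)})-f^*]+O(\eta_t^2).$$

Thus $D_t$ is bounded, and $\sum_t\eta_t\,\mathbb E[f(\tilde\theta^{(t)})-f^*]<\infty$. Since $\sum_t\eta_t=\infty$, the limit is $f^*$. ∎

## Appendix C: Proof of Theorem 4.3

The samples will have a large component and a small one. The large component determines the Top-$k$ schedule and cancels on average between two devices. The small component is distorted by the gains and moves the model away from the minimizer.

### Step 1: A finite model of the memory

A *codebook* consists of $J\ge2$ vectors $u_1,\dots,u_J\in(0,\infty)^n$ of norm less than $G$, whose $nJ$ entries are linearly independent over $\mathbb Q$. Add $u_0=0$, and assign positive rational probabilities $p_0,\dots,p_J$. In each round, draw $Q$ of these vectors independently and feed their sum to the Top-$1$ recursion in $\mathbb R^n$.

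For $s\ge1$, let $N_{sj}$ count the draws of $u_s$ since coordinate $j$ was last sent. Just before transmission, that coordinate holds $\sum_sN_{sj}u_s(j)$. We use the following facts.

- These values are at most $c_nQG$ by Theorem 4.1. All codebook entries are positive, so the array $N$ takes finitely many values.
- Distinct pairs $(j,N_{\cdot j})$ with nonzero counts give distinct values. In every nonzero state, the largest coordinate therefore exceeds the others by at least a fixed gap.
- After $n$ consecutive rounds with only zero draws, the memory is empty. So $N$ is an irreducible finite Markov chain on its reachable states. Since the counts are bounded, every nonzero draw also leaves the memory within a bounded number of rounds.
- The reachable states do not change if we alter the probabilities or scale down the codebook.

Define, under the stationary law,

$$W_{sj}=\mathbb E\Big[\mathbf 1\{j\text{ is sent}\}\,N_{sj}\,\alpha\Big(\sum_{s'}N_{s'j}u_{s'}(j)\Big)\Big],$$

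where the zero state contributes zero. Each draw is sent exactly once in each coordinate, so

$$\mathbb E\big[\mathbf 1\{j\text{ is sent}\}N_{sj}\big]=Qp_s. \tag{7}$$

### Step 2: Unequal gains

**Lemma C.1.** *The codebook, the probabilities and the labels can be chosen so that $W_{11}W_{22}\ne W_{12}W_{21}$.*

*Proof:* Let $r_0$ be the supremum of all $r\ge0$ such that $\alpha$ is constant on $(0,r)$. By hypothesis, $r_0<c_nQG$.

*Case $r_0>0$.* Let $\alpha_0$ be the value of $\alpha$ on $(0,r_0)$. Apply Lemma A.2 with $c=r_0/(QG)$, multiply its inputs by $G$, and perturb them slightly to obtain a codebook. Since there were no ties, drawing the $t$-th vector $Q$ times in round $t$ still produces a message above $r_0$.

Let $r_1>r_2$ be the two largest message norms among the reachable states, so that $r_1>r_0$. By the definition of $r_0$, there is $r\in(r_0,r_1)$ with $\alpha(r)\ne\alpha_0$, close enough to $r_0$ that $rr_2/r_1<r_0$. Scale the codebook by $r/r_1$. The largest message now has gain $\alpha(r)$, and every other nonzero message has gain $\alpha_0$.

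The largest message corresponds to a unique coordinate and count vector. Label the coordinate $1$, call the counts $N_s^*$, and label the vectors so that $N_1^*>0$. Choose the probabilities so that $N_1^*p_2\ne N_2^*p_1$, and let $\pi>0$ be the stationary probability of this message. By (7),

$$W_{s1}=\alpha_0Qp_s+(\alpha(r)-\alpha_0)\pi N_s^*,\qquad W_{s2}=\alpha_0Qp_s .$$

Hence

$$W_{11}W_{22}-W_{12}W_{21}=\alpha_0Q(\alpha(r)-\alpha_0)\,\pi\,(N_1^*p_2-N_2^*p_1)\ne0 .$$

*Case $r_0=0$.* Choose $r,r'\in(0,G/\sqrt n)$ with $\alpha(r)\ne\alpha(r')$. Take a codebook of two vectors with entries in this interval, whose first two coordinates are close to $(r,r')$ and $(r',r)$, respectively. Let $p_1=p_2=p$.

A nonzero draw with no other nonzero draw within $n$ rounds is sent alone in every coordinate. The gain takes finitely many values on the chain, so $W_{sj}=Qp\,(\alpha(u_s(j))+O(p))$. For small $p$, the determinant divided by $Q^2p^2$ is close to $\alpha(r)^2-\alpha(r')^2\ne0$. ∎

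Put $D_s=\operatorname{diag}(W_{s1},W_{s2})$, $e=(1,1)^{\mathsf T}$ and $e'=(1,-1)^{\mathsf T}$. By Lemma C.1, $D_1e'$ and $D_2e'$ span $\mathbb R^2$. We can therefore choose $\beta_1,\beta_2$, with $\beta_s=0$ for $s>2$, so that the vectors $b_s=e+\beta_se'$ satisfy

$$\sum_{s=1}^JD_sb_s=-e,\qquad \langle b_s,e\rangle=2\quad(1\le s\le J). \tag{8}$$

### Step 3: The regression problem

Split the $d$ coordinates into $n$ blocks of size $k$, and let $\phi_j$ be the normalized indicator of block $j$. For $j=1,2$, choose a unit vector $\psi_j$ supported in block $j$ and orthogonal to $\phi_j$. This is where $k\ge2$ is used. With $\Psi=[\psi_1\ \psi_2]$ and a small $\epsilon>0$, define the features

$$z_s^\pm=\pm\sum_{j=1}^nu_s(j)\phi_j+\epsilon\Psi b_s\quad(s\ge1),\qquad z_0^\pm=0 .$$

Device 1 holds the features $z_s^+$ and device 2 the features $z_s^-$, repeated in the proportions $p_s$. Any other device holds only the zero feature.

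A feature $z$ has loss $H(\langle z,\theta\rangle)$, where $\delta=G^2/L$ and

$$H(x)=\begin{cases}x^2/(2\delta),&|x|\le\delta,\\ |x|-\delta/2,&|x|>\delta.\end{cases}$$

For small $\epsilon$, all features have norm at most $G$, which proves property 1. On the set

$$\mathcal K=\{\theta:\langle z_s^\pm,\theta\rangle\ge\delta\text{ for all }s\ge1\text{ and both signs}\},$$

each stochastic gradient equals the feature that was drawn.

Consider the *auxiliary run* in which every stochastic gradient is replaced by the feature drawn, wherever the model is. We claim that, for small $\epsilon$ and large $a$, devices 1 and 2 each send whole blocks according to their own copy of the chain in Step 1.

Suppose this holds before round $t$. Stored draws have bounded age, so their learning rates are $\eta_t(1+O(1/(a+t)))$. Block $j$ of $(m_i^{(t)}+\Delta_i^{(t)})/\eta_t$ thus equals $V_j^\pm+O(1/(a+t))$, where

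$$V_j^\pm=\sum_sN_{sj}\big(\pm u_s(j)\phi_j+\epsilon b_s(j)\psi_j\big)$$

and the second term is omitted for $j>2$. The block is exactly zero if its counts vanish. Its entries have magnitude $k^{-1/2}\sum_sN_{sj}u_s(j)+O(\epsilon+1/a)$. In every nonzero state, the fixed gap of Step 1 then forces $\mathrm{Top}_k$ to select exactly the block selected by the chain. This proves the claim by induction.

In a nonzero state, the signal is therefore $\alpha(\|V_j^\pm\|)V_j^\pm+O(1/(a+t))$, where $j$ is the selected block. The norm $\|V_j^\pm\|$ is the same for both signs, and it tends to $\sum_sN_{sj}u_s(j)$ as $\epsilon\to0$.

Let $w$ be the sum, over the two signs, of the stationary means of $\alpha(\|V_j^\pm\|)V_j^\pm$. The components along the $\phi_j$ cancel exactly. By (8),

$$w=2\epsilon\Psi\Big(\sum_sD_sb_s+o(1)\Big)=-2\epsilon\Psi(e+o(1))\qquad(\epsilon\to0).$$

We can now fix $\epsilon$ small enough that, for all $s\ge1$,

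$$\langle z_s^\pm,-w\rangle=2\epsilon^2(2+o(1))>0 . \tag{9}$$

### Step 4: Escape to infinity

By the ergodic theorem for finite chains, the time average of $\tilde x^{(t)}$ in the auxiliary run tends to $w$ almost surely. The weights $\eta_t$ decrease and have a divergent sum, so summation by parts gives the same limit for the weighted average. The martingale $\sum_t\eta_tn_e^{(t)}$ is bounded in $L^2$ and converges almost surely. Hence

$$\theta^{(T)}-\theta^{(0)}=-\frac{P_T}{R}\,w+o(P_T)\quad\text{almost surely}. \tag{10}$$

Local iterates are within $QG\eta_t$ of $\theta^{(t)}$. By (9) and (10), the random variable

$$Z=\inf_{t,\,q,\,i,\,s\ge1,\,\pm}\big\langle z_s^\pm,\theta_i^{(t,q)}-\theta^{(0)}\big\rangle$$

is almost surely finite. In the auxiliary run, it does not depend on $\theta^{(0)}$.

Choose $\theta^{(0)}=-Bw$, with $B$ so large that

$$\Pr\Big[B\min_{s\ge1,\,\pm}\langle z_s^\pm,-w\rangle+Z\ge\delta\Big]\ge1-\varepsilon .$$

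On this event, all iterates of the auxiliary run stay in $\mathcal K$, so the auxiliary run and the true run coincide. On $\mathcal K$, the function $f$ is affine, and by (9) its gradient has positive inner product with $-w$. That gradient is thus a fixed nonzero vector, and (10) gives $f(\theta^{(T)})\to\infty$. ∎
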